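# Error Compensated RDA at the Cost of the Solution's Sparsity or Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensated methods that transmit $K$ of $d$ coordinates, or a rank-$K$ part of a $d\times d$ matrix, are usually analyzed through the contraction parameter $\delta=K/d$. The resulting bounds certify no saving in total communication, even when the regularizer makes the solution sparse or of low rank. We show that the dimension can be replaced by the effective sparsity or rank of the solution. Our method is an accelerated regularized dual averaging (RDA) scheme in which each error vector defines a local model, and messages are chosen where this model disagrees most with the global one. Compression is deterministic and acts in both directions. For smooth convex losses and any convex regularizer, the method needs the same order of rounds and samples as uncompressed accelerated SGD. The number of coordinates or rank-one matrices that a node exchanges does not depend on $d$. In high dimension, a lower bound for arbitrary protocols shows that this cost is optimal up to logarithms. We also prove that the actual iterates of ordinary error compensated RDA have linear speed up and a leading term free of $\delta$.

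## 1. Introduction

Large models are trained on data held by many machines, often with a regularizer that makes the model sparse or of low rank. Such a model is cheap to transmit, but the gradients used to find it are not. We ask whether error compensation can make training about as cheap as transmitting the answer.

We consider the problem

$$\min_x\; P(x):=f(x)+\psi(x),\qquad f=\frac1n\sum_{\tau=1}^n f^{(\tau)},\qquad f^{(\tau)}=\frac1m\sum_{i=1}^m f_i^{(\tau)}. \tag{1}$$

Node $\tau$ holds the smooth convex losses $f_i^{(\tau)}$ and communicates with a server. The regularizer $\psi$ is proper, closed, convex and known to all. The variable is a vector in $\mathbb R^d$ or a $d\times d$ matrix. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the Frobenius, nuclear and spectral norms.

Let $x^*$ be a solution with $\|x^*\|\le D$ and $\|x^*\|_1\le R$, where $0<D\le R$. Define

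$$s:=\frac{R^2}{D^2},\qquad \zeta^2:=\frac1n\sum_\tau\|\nabla f^{(\tau)}(x^*)\|^2,\qquad \sigma^2:=\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x^*)-\nabla f^{(\tau)}(x^*)\|^2 .$$

When $R=\|x^*\|_1$, the number $s$ is at most the number of nonzeros of $x^*$, or its rank. We write $\tilde O$ to hide logarithmic factors.

### 1.1. Gradient compression

TopK sparsification and low-rank approximation [23] are biased, so they are normally combined with error compensation [17].

**Error compensation.** For $\psi=0$, a contraction compressor with parameter $\delta$ affects only lower order terms in the rate of error compensated SGD [19, 20]. Qian, Dong, Richtárik and Zhang [14], whose paper is our starting point, studied general $\psi$. Under an additional assumption on the compressor, their leading terms after $k$ iterations are $O(1/\sqrt{n\delta k})$ for proximal SGD and $O((n\delta)^{-1/4}/\sqrt k)$ for RDA [25].

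Gao et al. [5] later removed $\delta$ from the leading term, for a virtual iterate of a modified method. Accelerated methods appear in [6, 15], and online methods in [26]. For worst-case contraction compressors, zero-respecting methods need order $\delta^{-1}\sqrt{LD^2/\epsilon}$ rounds on $L$-smooth problems, and this is attained up to logarithms [8].

With $\delta=K/d$, even this best bound costs as much in total as sending full gradients. The experiments in [14] behave very differently: Top10 follows the uncompressed method on a regularized problem with $d=47{,}236$. The authors suggest the small number of effective features as a reason. Existing explanations of such behavior assume sparse data [16], or bound the error vector without $d$ at the price of an error floor [12].

**Communication below the dimension.** Acharya et al. [1] obtain communication logarithmic in $d$ for $\ell_1$-bounded models. Their method is serial, randomly sparsifies the iterates, and assumes identically distributed data. Distributed Frank–Wolfe [3] has sparse iterates but exchanges whole atoms.

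The closest bounds are those of Dvurechensky, Gasnikov and Gorbunov [4]. For vectors and $\psi=0$, they show that $\tilde O(LR^2/\epsilon)$, or $\tilde O(\sqrt{dLR^2/\epsilon})$, exact derivatives along dense random directions suffice. With shared randomness this gives protocols of the same total cost, so these two orders are known in that case. Those protocols spend a round on every scalar, and their stochastic term is $\sigma^2R^2/\epsilon^2$ rather than $\sigma^2D^2/\epsilon^2$.

### 1.2. Contributions

We measure the *size* of a message in coordinates for vectors and in rank-one terms for matrices.

(i) We give an error compensated accelerated RDA method with deterministic compression in both directions. For $n\le\sqrt{LD^2/\epsilon}$, it reaches accuracy $\epsilon$ with the same order of rounds and samples as uncompressed accelerated SGD. Each node sends and receives messages of total size $\tilde O(N_\epsilon)$, where

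$$N_\epsilon:=\frac{LR^2}{\epsilon}+\frac{\zeta^2R^2}{\epsilon^2}.$$

Not even the hidden logarithm depends on $d$. We assume no sparsity or spectral decay of the data, gradients or Hessians (Theorem 1).

(ii) With occasional uncompressed reference gradients, the dependence on $\zeta$ and $\sigma$ disappears. For $K\le s$, the factor $d/K$ in the accelerated round complexity improves to $\tilde O(\sqrt{sd}/K)$ (Theorem 1).

(iii) For small $\epsilon$ and $d\ge N_\epsilon$, the cost in (i) is optimal up to logarithms among all protocols, including randomized ones, that deliver a solution to every node (Theorem 4).

(iv) The RDA method of [14], with a decreasing refresh probability, has leading term $O(\sigma D/\sqrt{nk})$ for every contraction compressor. With TopK, its lower order terms also benefit from small $s$ (Theorem 3).

## 2. Gradient Compression Methods

A *contraction compressor* is a possibly random map $Q$ with

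$$\mathbb E\|x-Q(x)\|^2\le(1-\delta)\|x\|^2\quad\text{for all }x. \tag{2}$$

TopK and rank-$K$ truncation satisfy (2) with $\delta=K/d$, and no larger value works for every input. We therefore use a compressor that also looks at the model.

**Lifting.** We first make the variable positive semidefinite.

- For vectors, let $\mathbb S$ be the diagonal $2d\times2d$ matrices, and let $\mathcal A\,\mathrm{diag}(x_+,x_-)=x_+-x_-$, as in [10].
- For matrices, let $\mathbb S$ be the symmetric $2d\times 2d$ matrices, and let $\mathcal AX$ be twice the upper right block of $X$.

In both cases $x^*=\mathcal AX^*$ for some $X^*\succeq0$ with $\operatorname{tr}X^*=\|x^*\|_1$ and $\|X^*\|=\|x^*\|$. For vectors, take the positive and negative parts. For a singular value decomposition $x^*=\sum_i\lambda_iu_iv_i^\top$, take $X^*=\sum_i\lambda_ip_ip_i^\top$ with $p_i=(u_i,v_i)/\sqrt2$.

Since $\|\mathcal A\|=\sqrt2$, replacing $P$ by $P\circ\mathcal A$ at most doubles $L$, $\sigma^2$ and $\zeta^2$. For Algorithm 1 and its analysis we make this replacement and keep the notation, so that

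$$x^*\in\mathcal X:=\{x\in\mathbb S:\ x\succeq0,\ \operatorname{tr}x\le R\}.$$

**The compressor.** Fix $1\le K\le d$ and a number of iterations $k$. Set $\eta:=R/(Kk)$ and $\ell:=\ln(1+Kk)$. A *frame* is a set of $K$ orthonormal vectors. In the vector case, frames and eigenvectors always consist of coordinate vectors. We write $x[p]:=p^\top xp$.

Given a global model $z\in\mathcal X$ and a local model $u\in\mathcal X$, let $v=z-u$ and $W=z+u+2\eta I$. The *score* and the *correction* of a frame $F$ are

$$\Gamma(F):=\sum_{p\in F}\frac{v[p]^2}{W[p]},\qquad C(F):=\sum_{p\in F}\frac{v[p]}{W[p]}\,pp^\top. \tag{3}$$

To compress $g\in\mathbb S$, select three frames:

1. the frame $F^*$ of highest score within an eigenbasis of $v$;
2. $K$ leading eigenvectors of $W$;
3. $K$ eigenvectors of $g$ with the largest absolute eigenvalues.

Let $\Pi$ be the orthogonal projector onto the complement of their joint span. Define

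$$\mathcal Q(g,z,u):=(\hat g,F^*),\qquad \hat g:=g-\Pi g\Pi .$$

For vectors, $\hat g$ keeps the entries of $g$ on three TopK sets. For matrices, it has rank at most $6K$.

## 3. Error Compensated Accelerated RDA

We use the shifted entropy

$$\phi(x):=\operatorname{tr}\big[(x+\eta I)\ln(I+x/\eta)-x\big],$$

a variant of the regularizers in [7, 10, 22]. It satisfies $0=\phi(0)\le\phi(x)\le R\ell$ on $\mathcal X$, because $\eta\ln(1+\lambda/\eta)\le\lambda$.

Each node stores its accumulated error. So does the server, as in [21], and we give it the index $\tau=0$. The error is not added to the next gradient. Instead it defines a local RDA iterate $u_\tau$, and the message carries a correction that pulls $u_\tau$ and the global iterate together. This pull resembles elastic averaging [27], restricted to $K$ directions. Below, $\Gamma_\tau$ and $C_\tau$ denote (3) for the pair $(z^j,u_\tau^j)$.

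> **Algorithm 1: Error compensated accelerated RDA**
>
> **Parameters:** $\alpha,\kappa>0$; $\beta=120\kappa$; $T$ epochs of length $M$, with $k=MT$; weights $A_0\ge0$, $a_t>0$, $A_t=A_{t-1}+a_t$.
>
> **Initialization:** $w^0$; $z^1=S^0=0$; $\lambda_0=0$; $e^1_\tau=0$ for $\tau=0,\dots,n$.
>
> **For** $j=1,\dots,k$, with $t=\lceil j/M\rceil$:
>
> 1. Set $x^j=(A_{t-1}w^{t-1}+a_tz^j)/A_t$. Each party $\tau=0,\dots,n$ computes $u^j_\tau=\arg\min_{u\in\mathcal X}\{\langle e^j_\tau,u\rangle+\beta\phi(u)\}$.
> 2. Node $\tau$ computes $g_\tau^j$, $(\hat g_\tau,F_\tau)=\mathcal Q(g^j_\tau,z^j,u^j_\tau)$ and $c_\tau=C_\tau(F_\tau)$. It sends $\hat g_\tau,F_\tau,c_\tau$ and sets
> $$y^j_\tau=\hat g_\tau+\kappa c_\tau,\qquad e_\tau^{j+1}=e_\tau^j+g_\tau^j-y_\tau^j.$$
> 3. The server computes $g_0^j=\frac1n\sum_{\tau=1}^n\hat g_\tau$ and $(\hat g_0,F_0)=\mathcal Q(g_0^j,z^j,u_0^j)$. It takes $c_0=C_0(F)$ for the frame $F\in\{F_0,\dots,F_n\}$ that maximizes $\Gamma_0(F)$. It broadcasts $y_0^j$, where
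> $$y_0^j=\hat g_0+16\kappa c_0,\qquad e_0^{j+1}=e_0^j+\tfrac1n\textstyle\sum_{\tau=1}^ny^j_\tau-y_0^j.$$
> 4. All parties set $S^j=S^{j-1}+y_0^j+a_tr^t$, $\lambda_j=\lambda_{j-1}+a_t$ and
> $$z^{j+1}=\arg\min_{z\in\mathcal X}\big\{\langle S^j,z\rangle+\lambda_j\psi(z)+\tfrac\alpha2\|z\|^2+\beta\phi(z)\big\}.$$
> 5. If $j=tM$, set $w^t=(A_{t-1}w^{t-1}+a_t\bar z)/A_t$, where $\bar z$ is the average of the $M$ points computed in step 4 during this epoch.

We use two choices of the remaining quantities.

**Option I (no uncompressed messages).** Take $M=1$, $A_0=0$, $w^0=0$, $a_t=t$ and $r^t=0$. Let $g^j_\tau$ be $a_t$ times the average of $\nabla f_i^{(\tau)}(x^j)$ over $b$ independent uniform indices $i$.

**Option II (reference points).** Take $M=\lceil d/K\rceil$, $A_0=1/M$ and $a_t=\sqrt{A_{t-1}}$. Let $w^0$ be one proximal gradient step from $0$ with stepsize $1/L$. Set $r^t=\nabla f(w^{t-1})$ and

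$$g_\tau^j=a_t\big(\nabla f^{(\tau)}_i(x^j)-\nabla f_i^{(\tau)}(w^{t-1})\big)$$

for a uniform index $i$. Computing $w^0$ and the $r^t$ without compression increases the total size by a constant factor. This outer scheme is taken from [2, 18].

The analysis rests on one deterministic inequality. Let $g^j=\frac1n\sum_{\tau=1}^ng_\tau^j$ and $G_j^2=\frac1n\sum_{\tau=1}^n\|g^j_\tau\|^2$. Lemma 8 shows that, for arbitrary inputs $g^j_\tau$,

$$\begin{aligned}&\sum_{j=1}^k\Big[\langle g^j+a_tr^t,z^{j+1}-x^*\rangle+a_t\big(\psi(z^{j+1})-\psi(x^*)\big)+\frac\alpha2\|z^{j+1}-z^j\|^2\Big]\\&\qquad\le\frac\alpha2D^2+362\,\kappa R\ell+\frac{20R}{\kappa K}\sum_{j=1}^kG_j^2 .\end{aligned}\tag{4}$$

Without its last two terms, (4) is the basic inequality of uncompressed Euclidean RDA.

The reason $d$ is absent is as follows. The unsent part of a gradient matters only through its inner product with $z-u$. Both models have trace at most $R$, so outside the selected frame their squared distance is $O(R\,\Gamma(F^*)/K+R\eta)$. The correction gains a multiple of $\Gamma(F^*)$, which pays for this distance.

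**Assumption 3.1** *Every $f_i^{(\tau)}$ is convex and $L$-smooth with respect to $\|\cdot\|$.*

**Theorem 1** *Let Assumption 3.1 hold. All compressed messages in Algorithm 1 have size $O(K)$, and the following bounds hold with absolute constants.*

*(i) In Option I, let $\zeta_b^2=\zeta^2+\sigma^2/b$ and choose*

$$\alpha=4L+\frac{8Lk}{nb}+\frac{\sigma k^{3/2}}{D\sqrt{nb}},\qquad\kappa=\frac{160LRk}{K}+\frac{\zeta_bk^{3/2}}{\sqrt{K\ell}}.$$

*Then*

$$\mathbb E[P(w^T)-P(x^*)]=O\left(\frac{LD^2}{k^2}+\frac{LD^2}{nbk}+\frac{\sigma D}{\sqrt{nbk}}+\frac{\ell LR^2}{Kk}+\zeta_bR\sqrt{\frac{\ell}{Kk}}\right).$$

*(ii) In Option II, choose $\alpha=4L$ and $\kappa=80LR/K$. If $T\ge2\lceil\log_2\log_2(2M)\rceil$, then*

$$\mathbb E[P(w^T)-P(x^*)]=O\left(\frac dK\Big(1+\frac{\ell s}{K}\Big)\frac{LD^2}{k^2}\right).$$

The first three terms in (i) are the rate of uncompressed accelerated minibatch SGD [24]. The other two depend on $K$ and $k$ only through the total size $Kk$. This yields the following complexities.

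**Corollary 2** *(i) If $n\le\sqrt{LD^2/\epsilon}$, Option I reaches expected error $\epsilon$ with*

$$O\Big(\sqrt{LD^2/\epsilon}\Big)\text{ rounds},\qquad O\Big(\frac{LD^2}\epsilon+\frac{\sigma^2D^2}{\epsilon^2}\Big)\text{ samples over all nodes},$$

*and messages of total size $\tilde O(N_\epsilon)$ per node.*

*(ii) If $K\le s$, Option II reaches expected error $\epsilon$ in $\tilde O\big(\frac dK+\frac{\sqrt{sd}}K\sqrt{LD^2/\epsilon}\big)$ rounds.*

For a matrix problem, part (i) transmits $\tilde O(dN_\epsilon)$ numbers per node. When $d\gg N_\epsilon$, the whole run costs less than one uncompressed gradient.

These results concern communication and samples. We do not count the work for the convex subproblems or the eigendecompositions. The tuning uses bounds on $L,D,R,\sigma,\zeta$, the constants are not optimized, and we report no experiments.

# Appendix

## Appendix A. Error Compensated RDA with a Contraction Compressor

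We return to the RDA method of [14], on $\mathbb R^d$ and without lifting. The one change to its updates is that the refresh probability decreases. As a result, only $O(\ln k)$ uncompressed exchanges occur in expectation.

> **Algorithm 2: Error compensated RDA**
>
> **Initialization:** $x^1=w^1=0$; $e^1_\tau=0$.
>
> **For** $j=1,2,\dots$:
>
> 1. Node $\tau$ samples $i$ uniformly and sets $g_\tau^j=\nabla f_i^{(\tau)}(x^j)-\nabla f^{(\tau)}(w^j)$. It sends $y_\tau^j=Q(g^j_\tau+e^j_\tau)$ and sets $e_\tau^{j+1}=e^j_\tau+g^j_\tau-y^j_\tau$.
> 2. With $S^j=\sum_{t\le j}\big(\frac1n\sum_\tau y^t_\tau+\nabla f(w^t)\big)$, set $x^{j+1}=\arg\min_x\{\langle S^j,x\rangle+j\psi(x)+\beta h(x)\}$.
> 3. Set $w^{j+1}=x^j$ with probability $2/(j+1)$, and $w^{j+1}=w^j$ otherwise.

**Theorem 3** *Let Assumption 3.1 hold, and consider either of two cases.*

*(i) $Q$ satisfies (2), $h=\frac12\|\cdot\|^2$ and $\rho=1/\delta$.*

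*(ii) $Q$ is TopK, $\delta=K/d$, $d\ge3$, $h=\frac12\|\cdot\|^2+\frac1{2s}\|\cdot\|_\nu^2$ with $\nu=1+1/\ln d$, and $\rho=(s\ln d)/K$.*

*Let $k\ge\sqrt{\rho/\delta}$ be even, and let $\bar x$ be the average of $x^{k/2+1},\dots,x^k$. For a suitable $\beta$,*

$$\mathbb E[P(\bar x)-P(x^*)]=O\left(\frac{\sigma D}{\sqrt{nk}}+\Big(\frac{\rho L\sigma^2D^4}{k^2}\Big)^{1/3}+\frac{\sqrt\rho\,\sigma D+(1+\sqrt{\rho/\delta})LD^2}{k}\right).$$

Case (i) needs neither the bounded gradients nor the additional compressor assumptions of [14]. Gao et al. [5] ask whether the real iterates of inexact dual averaging are as good as the virtual ones. Theorem 3 shows that they are for Algorithm 2. Its $\epsilon^{-3/2}$ complexity term carries the factor $\delta^{-1/2}$, compared with $\delta^{-2}$ in [5], which however does not need the individual losses to be convex.

In case (ii), ordinary TopK with $K\ge\sqrt{sd\ln d}$ has the same noise-free term $LD^2/k$ as uncompressed RDA.

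## Appendix B. Communication Cost

Theorem 1(i) remains valid when every message is encoded with $O(K\Delta_1\ln(2dnmbk))$ bits, where $\Delta_1=1$ for vectors and $\Delta_1=d$ for matrices. We prove this in Appendix D.5.

We compare with arbitrary interactive protocols that have unlimited local computation. Node $\tau$ knows $f^{(\tau)}$ and $\psi$, and the server knows $\psi$. A party *receives at most $B$ bits* if, for every fixed value of the randomness, its incoming transcript takes at most $2^B$ values.

**Theorem 4** *Let $n\ge2$, and let $N$ be an integer with $s\le N\le d$. Consider instances with $m=1$ that obey the bounds $L,\zeta,D,R$.*

*(i) If node $n$ receives at most $N\Delta_1/6$ bits and outputs $\hat x$, then on some instance*

$$\mathbb E[P(\hat x)-P(x^*)]\ge\frac1{16}\Big(\frac{LR^2}{N}+\frac{\zeta R}{\sqrt N}\Big).$$

*The same holds with the server in place of node $n$.*

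*(ii) If the protocol is deterministic and the server receives at most $nN\Delta_1/24$ bits, then its output has error at least $\zeta R/(4\sqrt N)$ on some instance.*

Suppose that $\epsilon\le LD^2/1200$ and $N_\epsilon\le d$. Then $N=\lfloor N_\epsilon/600\rfloor$ is admissible, and the bound in (i) exceeds $\epsilon$. Together with Theorem 1(i), this shows that giving every node an $\epsilon$-solution costs $\tilde\Theta(N_\epsilon\Delta_1)$ bits per node, for every $n\ge2$.

By (ii), deterministic protocols need the term $\zeta^2R^2/\epsilon^2$ per node on the uplink even if the downlink is free. We do not claim that the uplink alone is optimal among randomized protocols for large $n$, or that Option II is optimal.

## Appendix C. Lemmas 5, 6, 7, and 8

Write $B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The first lemma is the standard be-the-leader inequality [9].

**Lemma 5** *On a closed convex set, let $h$ be convex and differentiable, and let $l_1,l_2,\dots$ be closed convex functions that are finite at a point $x$ of the set. Let $z^{j+1}$ minimize $h+\sum_{i\le j}l_i$ over the set, for $j\ge0$. Then*

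$$\sum_{j=1}^k\big[l_j(z^{j+1})-l_j(x)+B_h(z^{j+1},z^j)\big]+B_h(x,z^{k+1})\le h(x)-h(z^1).$$

**Lemma 6** *For $x,x'\in\mathcal X$, $q\in\mathbb S$ and $\theta>0$,*

$$|\langle q,x'-x\rangle|\le\frac1\theta\operatorname{tr}\big((x+\eta I)q^2\big)+(\theta+\|q\|_\infty)B_\phi(x',x).$$

For the next lemma, fix an iteration $j$ of Algorithm 1. For $\tau=0,\dots,n$, write

$$g_\tau=g^j_\tau,\qquad v_\tau^+=z^{j+1}-u_\tau^{j+1},\qquad H_\tau=B_\phi(z^{j+1},z^j)+B_\phi(u^{j+1}_\tau,u^j_\tau).$$

Let $\gamma_\tau$ be the value of $\Gamma_\tau$ at the frame that defines $c_\tau$.

**Lemma 7** *For $\tau=0,\dots,n$,*

*(i) $\langle c_\tau,v_\tau^+\rangle\ge\frac34\gamma_\tau-5H_\tau$;*

*(ii) $\langle g_\tau-\hat g_\tau,v^+_\tau\rangle\le\frac\kappa2(\gamma_\tau+K\eta)+\kappa H_\tau+\frac{10R}{\kappa K}\|g_\tau\|^2$.*

*For $\tau=1,\dots,n$,*

*(iii) $\langle c_\tau,v_0^+\rangle\le\frac14\gamma_\tau+9\gamma_0+33H_0$.*

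**Lemma 8** *Inequality (4) holds for arbitrary inputs $g_\tau^j\in\mathbb S$, $\tau=1,\dots,n$.*

## Appendix D. Proofs of Lemmas 5, 6, 7, and 8

### D.1. Proof of Lemma 5

Let $\Phi_j=h+\sum_{i\le j}l_i$. Optimality of $z^{j+1}$ gives $\Phi_j(y)\ge\Phi_j(z^{j+1})+B_h(y,z^{j+1})$ for every feasible $y$. Hence

$$\Phi_j(z^{j+1})\ge\Phi_{j-1}(z^j)+B_h(z^{j+1},z^j)+l_j(z^{j+1}).$$

Sum over $j$ and use $\Phi_k(x)\ge\Phi_k(z^{k+1})+B_h(x,z^{k+1})$. ∎

### D.2. Proof of Lemma 6

Let $X=x+\eta I$ and $X'=x'+\eta I$ have orthonormal eigenpairs $(\mu_b,p_b)$ and $(\mu'_a,p'_a)$. The numbers $o_{ab}=\langle p_a',p_b\rangle^2$ form a doubly stochastic matrix. Put $Y=X'^{1/2}-X^{1/2}$. Using $\ln t\ge2(1-t^{-1/2})$, we get the familiar comparison of relative entropy and Hellinger distance:

$$B_\phi(x',x)=\sum_{a,b}o_{ab}\Big(\mu_a'\ln\frac{\mu_a'}{\mu_b}-\mu_a'+\mu_b\Big)\ge\sum_{a,b}o_{ab}\big(\sqrt{\mu_a'}-\sqrt{\mu_b}\big)^2=\|Y\|^2 .$$

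Since $x'-x=X^{1/2}Y+YX^{1/2}+Y^2$,

$$|\langle q,x'-x\rangle|\le2\|qX^{1/2}\|\,\|Y\|+\|q\|_\infty\|Y\|^2 .$$

Now use $\|qX^{1/2}\|^2=\operatorname{tr}(Xq^2)$ and Young's inequality. ∎

### D.3. Proof of Lemma 7

Let $v_\tau$ and $W_\tau$ be the matrices in (3) for the pair $(z^j,u^j_\tau)$. Applying Lemma 6 to both models gives

$$|\langle q,v_\tau^+-v_\tau\rangle|\le\frac1\theta\operatorname{tr}(W_\tau q^2)+(\theta+\|q\|_\infty)H_\tau. \tag{5}$$

In parts (i) and (ii) we drop the indices $\tau$ and $j$.

(i) Since $z,u\succeq0$, we have $|v[p]|\le W[p]$, so $\|c\|_\infty\le1$. By (3), $\langle c,v\rangle=\operatorname{tr}(Wc^2)=\gamma$. Apply (5) with $q=c$ and $\theta=4$.

(ii) Let $q=g-\hat g=\Pi g\Pi$, so that $\|q\|\le\|g\|$. The projector $\Pi$ annihilates the selected eigenvectors of $g$ and of $W$. Also $\operatorname{tr}(z+u)\le2R$ and $\eta\le R/K$. Therefore

$$\|q\|_\infty^2\le\frac{\|g\|^2}K,\qquad\operatorname{tr}(Wq^2)\le\|\Pi W\Pi\|_\infty\|q\|^2\le\frac{4R}K\|g\|^2. \tag{6}$$

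Let $p$ be a vector of the eigenbasis of $v$ that is not in $F^*$, and let $\omega_p=(z+u)[p]\ge|v[p]|$. The choice of $F^*$ and the inequality $\Gamma(F^*)\le\gamma$ give $v[p]^2\le(\omega_p+2\eta)\gamma/K$.

If $\omega_p\ge2\eta$, this is at most $2\omega_p\gamma/K$. Otherwise $v[p]^2\le\omega_p^2\le2\eta\omega_p$. The $\omega_p$ sum to at most $2R$, so

$$\sum_{p\notin F^*}v[p]^2\le\frac{4R}K(\gamma+K\eta).$$

Put $\theta=\kappa/2$. As $qp=0$ for $p\in F^*$, the Cauchy–Schwarz and Young inequalities yield

$$\langle q,v\rangle\le\|g\|\sqrt{\frac{4R}K(\gamma+K\eta)}\le\theta(\gamma+K\eta)+\frac{R}{\theta K}\|g\|^2 .$$

If $\|q\|_\infty\le\theta$, then (5) and (6) give $\langle q,v^+-v\rangle\le\frac{4R}{\theta K}\|g\|^2+2\theta H$. Adding the two bounds proves (ii).

If $\|q\|_\infty>\theta$, we use $\|v^+\|_1\le2R$ instead:

$$\langle q,v^+\rangle\le2R\|q\|_\infty\le\frac{2R}\theta\|q\|_\infty^2\le\frac{2R}{\theta K}\|g\|^2 .$$

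This also implies (ii).

(iii) We have $c_\tau=\sum_{p\in F_\tau}c_\tau[p]\,pp^\top$ with $|c_\tau[p]|\le1$, and $\operatorname{tr}((z^j+\eta I)c_\tau^2)\le\gamma_\tau$. The server's choice of frame ensures $\Gamma_0(F_\tau)\le\gamma_0$.

For a unit vector $p$,

$$W_0[p]=2(z^j[p]+\eta)-v_0[p]\le2(z^j[p]+\eta)+\frac12W_0[p]+\frac{v_0[p]^2}{2W_0[p]}.$$

Thus $W_0[p]\le4(z^j[p]+\eta)+v_0[p]^2/W_0[p]$. Multiplying by $c_\tau[p]^2$ and summing over $F_\tau$ gives

$$\operatorname{tr}(W_0c_\tau^2)\le4\gamma_\tau+\gamma_0 .$$

By Young's inequality,

$$\langle c_\tau,v_0\rangle=\sum_{p\in F_\tau}c_\tau[p]\,v_0[p]\le\frac1{32}\operatorname{tr}(W_0c_\tau^2)+8\gamma_0 .$$

Add (5) for the server, with $q=c_\tau$ and $\theta=32$. We obtain $\langle c_\tau,v_0^+\rangle\le\frac1{16}(4\gamma_\tau+\gamma_0)+8\gamma_0+33H_0$. ∎

### D.4. Proof of Lemma 8

A bar denotes an average over $\tau=1,\dots,n$. The error increments are

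$$e^{j+1}_\tau-e^j_\tau=g_\tau-\hat g_\tau-\kappa c_\tau\quad(\tau\ge1),\qquad e_0^{j+1}-e_0^j=g_0-\hat g_0+\kappa\bar c-16\kappa c_0 .$$

The map $g\mapsto g-\Pi g\Pi$ is an orthogonal projection, so $\|g_0\|^2\le G_j^2$. Lemma 7 gives

$$\langle e_\tau^{j+1}-e^j_\tau,v_\tau^+\rangle\le-\frac\kappa4\gamma_\tau+6\kappa H_\tau+\frac{\kappa K\eta}2+\frac{10R}{\kappa K}\|g_\tau\|^2\quad(\tau\ge1), \tag{7}$$

$$\langle e_0^{j+1}-e^j_0,v_0^+\rangle\le\frac\kappa4\bar\gamma+114\kappa H_0+\frac{\kappa K\eta}2+\frac{10R}{\kappa K}G_j^2 . \tag{8}$$

In (8) we dropped the term $(\frac12+9-12)\kappa\gamma_0\le0$.

Apply Lemma 5 to the local iterates, with $h=\beta\phi$ and $l_j=\langle e^{j+1}_\tau-e^j_\tau,\cdot\rangle$. For every $\tau=0,\dots,n$,

$$\sum_j\langle e^{j+1}_\tau-e^j_\tau,z^{j+1}-x^*\rangle\le\beta\phi(x^*)+\sum_j\Big[\langle e^{j+1}_\tau-e^j_\tau,z^{j+1}-u_\tau^{j+1}\rangle-\beta B_\phi(u^{j+1}_\tau,u^j_\tau)\Big].$$

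Average over the nodes, add the server's inequality, and insert (7) and (8). The increments combine to $g^j-y_0^j$, and the scores cancel. The divergences of the local models have negative coefficients, because $\beta=120\kappa$. Using $kK\eta=R$, we get

$$\sum_j\langle g^j-y_0^j,z^{j+1}-x^*\rangle\le2\beta\phi(x^*)+\kappa R+\beta\sum_jB_\phi(z^{j+1},z^j)+\frac{20R}{\kappa K}\sum_jG_j^2 . \tag{9}$$

Finally apply Lemma 5 to the global iterates, with $h=\frac\alpha2\|\cdot\|^2+\beta\phi$ and $l_j=\langle y_0^j+a_tr^t,\cdot\rangle+a_t\psi$, and add (9). The terms $B_\phi(z^{j+1},z^j)$ cancel. Since $3\beta\phi(x^*)+\kappa R\le362\kappa R\ell$, we obtain (4). ∎

### D.5. Finite precision

In Option I, round the messages to fixed nets as follows.

- Replace $\hat g_\tau$ by a point within distance $\kappa/k$ and of no larger norm. This is possible by shrinking before rounding.
- Replace $F_\tau$ and the coefficients of $c_\tau$ by a frame and coefficients in $[-1,1]$, so that $c_\tau$ moves by at most $1/k$.
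- Replace $y_0^j$ by a point within distance $\kappa/k$.

All updates use the rounded messages.

The proof of Lemma 7(iii) uses only the facts in its first paragraph. Among these, only the bound on $\operatorname{tr}((z^j+\eta I)c_\tau^2)$ changes, by at most $\frac2k(R+2K\eta)\le6R/k$. Since $\|v^+_\tau\|_1\le2R$, the right sides of (7) and (8) increase by $O(\kappa R/k)$. Hence only the constant $362$ in (4) changes.

All $x^j$ lie in $\mathcal X$, so $\|g^j_\tau\|\le k(2LR+\sqrt n\zeta+\sqrt{nm}\,\sigma)$. The ratio of this bound to $\kappa$ is polynomial in $n,m,b,K,k$. A message is described by $O(K\Delta_1)$ numbers and, for vectors, $O(K)$ indices. Therefore $O(K\Delta_1\ln(2dnmbk))$ bits suffice.

## Appendix E. Proofs of Theorem 1 and Corollary 2

A convex $L$-smooth function $\varphi$ satisfies $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2LB_\varphi(y,x)$ [13]. Thus

$$\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x)-\nabla f_i^{(\tau)}(y)\|^2\le2LB_f(y,x). \tag{10}$$

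Let $\Delta(x)=P(x)-P(x^*)$ and $\hat x^j=(A_{t-1}w^{t-1}+a_tz^{j+1})/A_t$. Terms with coefficient $A_0=0$ are omitted. Both options satisfy $a_t^2\le2A_t$. Smoothness of $f$ at $x^j$ and convexity of $\psi$ give

$$\begin{aligned}A_t\Delta(\hat x^j)\le{}&A_{t-1}\Delta(w^{t-1})+a_t\big[\langle\nabla f(x^j),z^{j+1}-x^*\rangle+\psi(z^{j+1})-\psi(x^*)\big]\\&+L\|z^{j+1}-z^j\|^2-A_{t-1}B_f(w^{t-1},x^j)-a_tB_f(x^*,x^j).\end{aligned}$$

Let $\mathbb E_j$ condition on the history before iteration $j$. The noise $\xi^j=g^j+a_tr^t-a_t\nabla f(x^j)$ has $\mathbb E_j\xi^j=0$. Hence

$$-\mathbb E\langle\xi^j,z^{j+1}-x^*\rangle\le\frac1\alpha\mathbb E\|\xi^j\|^2+\frac\alpha4\mathbb E\|z^{j+1}-z^j\|^2 .$$

The point $w^t$ is the average of the $\hat x^j$ in epoch $t$. Sum over $j$, and use convexity, (4) and $\alpha\ge4L$:

$$\begin{aligned}MA_T\mathbb E\Delta(w^T)\le{}&MA_0\Delta(w^0)+\frac\alpha2D^2+362\kappa R\ell\\&+\sum_j\mathbb E\Big[\frac{\|\xi^j\|^2}\alpha+\frac{20R}{\kappa K}G_j^2-A_{t-1}B_f(w^{t-1},x^j)-a_tB_f(x^*,x^j)\Big].\end{aligned}\tag{11}$$

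(i) Here $a_t=t=j$. Split each stochastic gradient into its value at $x^*$ and the remainder. By (10),

$$\mathbb E_j\|\xi^j\|^2\le\frac{j^2}{nb}\big(4LB_f(x^*,x^j)+2\sigma^2\big),\qquad\mathbb E_jG_j^2\le j^2\big(4LB_f(x^*,x^j)+2\zeta_b^2\big).$$

Since $\alpha\ge8Lk/(nb)$ and $\kappa\ge160LRk/K$, the total coefficient of $B_f(x^*,x^j)$ in (11) is nonpositive. As $A_T\ge k^2/2$,

$$\frac{k^2}2\mathbb E\Delta(w^T)\le\frac\alpha2D^2+\frac{2k^3\sigma^2}{nb\alpha}+362\kappa R\ell+\frac{40Rk^3\zeta_b^2}{\kappa K}.$$

Substituting $\alpha$ and $\kappa$ proves (i).

(ii) By (10) and $a_t^2=A_{t-1}$,

$$\mathbb E_j\|\xi^j\|^2\le\mathbb E_jG_j^2\le2LA_{t-1}B_f(w^{t-1},x^j).$$

With the stated $\alpha$ and $\kappa$, the sum in (11) is nonpositive. The point $w^0$ minimizes a function that lies between $P$ and $P+\frac L2\|\cdot\|^2$, so $\Delta(w^0)\le LD^2/2$. Therefore

$$MA_T\mathbb E\Delta(w^T)=O\big(LD^2+\ell LR^2/K\big).$$

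From $A_t\ge\sqrt{A_{t-1}}$ we get $A_t\ge M^{-2^{-t}}$. This is at least $1/2$ for $t\ge t_0:=\lceil\log_2\log_2(2M)\rceil$. For $t>t_0$, the recursion gives $\sqrt{A_t}\ge\sqrt{A_{t-1}}+\frac14$. Hence $A_T\ge T^2/64$ when $T\ge2t_0$. Using $T=k/M$ and $M\le2d/K$ proves (ii). ∎

For Corollary 2(i), let $C$ be a large absolute constant and take

$$k=\Big\lceil C\sqrt{LD^2/\epsilon}\Big\rceil,\qquad b=\Big\lceil\frac{C}{nk}\Big(\frac{LD^2}\epsilon+\frac{\sigma^2D^2}{\epsilon^2}\Big)\Big\rceil .$$

Then $nk=O(LD^2/\epsilon)$, so $nbk$ has the stated order. Also $\sigma^2R^2/(b\epsilon^2)\le nks=O(LR^2/\epsilon)$. It therefore suffices to make $Kk/\ell$ a large multiple of $N_\epsilon$. If this requires $K>d$, send exact gradients, for which (4) follows directly from Lemma 5. Part (ii) follows by solving Theorem 1(ii) for $k$. ∎

## Appendix F. Proof of Theorem 3

We first center the problem. Let $f_c=B_f(\cdot,x^*)$ and $\psi_c=P-P(x^*)-f_c$. Both are convex and nonnegative, and both vanish at $x^*$.

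Let $\tilde g^j$ be the average of the sampled gradients at $x^j$, minus $\nabla f(x^*)$. Put $\tilde S^j=\sum_{t\le j}\tilde g^t$ and $e^j=\frac1n\sum_\tau e^j_\tau$. Then

$$x^{j+1}=\arg\min_x\{\langle\tilde S^j-e^{j+1},x\rangle+j\psi_c(x)+\beta h(x)\}. \tag{12}$$

As in [14], define the virtual iterate $\tilde x^{j+1}$ by (12) without $e^{j+1}$, and set $\tilde x^1=0$. Let

$$E_j=\beta\,\mathbb E\langle e^j,x^j-\tilde x^j\rangle,\qquad E=\sum_{j\le k}E_j,\qquad V=\sum_{j\le k}\mathbb Ef_c(x^j).$$

In both cases $h$ is half the square of a norm, is 1-strongly convex, and has $h(x^*)\le D^2$. The two optimality conditions give

$$\langle e^j,x^j-\tilde x^j\rangle\ge\beta\big(B_h(x^j,\tilde x^j)+B_h(\tilde x^j,x^j)\big).$$

It follows that $\beta^2\mathbb E\|x^j-\tilde x^j\|^2\le E_j\le\mathbb E\|e^j\|^2$.

In case (ii), $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex for $\|\cdot\|_\nu$ (see [25]), and $\|x\|_\nu^2\ge\|x\|_1^2/8$. The same inequality then gives $E_j\le8s\ln d\;\mathbb E\|e^j\|_\infty^2$.

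**The errors.** The refresh rule gives $\mathbb Ef_c(w^{j+1})=\sum_{t\le j}\frac{2t}{j(j+1)}\mathbb Ef_c(x^t)$. Hence $\sum_{j\le k}\mathbb Ef_c(w^j)\le3V$.

Let $\mu_\tau^j=\mathbb E_jg_\tau^j$, and abbreviate $\frac1n\sum_\tau\sum_{j\le k}\mathbb E$ by $\Sigma$. By (10), $\Sigma\|\mu^j_\tau\|^2=O(LV)$ and $\Sigma\|g^j_\tau\|^2=O(LV+k\sigma^2)$. By (2) and Young's inequality,

$$\mathbb E\|e^{j+1}_\tau\|^2\le\Big(1-\frac\delta2\Big)\mathbb E\|e^j_\tau\|^2+\frac2\delta\mathbb E\|\mu^j_\tau\|^2+\mathbb E\|g^j_\tau\|^2 .$$

Summing gives $\delta\,\Sigma\|e_\tau^j\|^2=O(U)$, where $U:=LV/\delta+k\sigma^2$.

For TopK we also have $K\|e_\tau^{j+1}\|_\infty^2\le\|y^j_\tau\|^2=\|e^j_\tau+g^j_\tau\|^2-\|e_\tau^{j+1}\|^2$. Telescoping yields

$$K\,\Sigma\|e^j_\tau\|_\infty^2\le\Sigma\big(\delta\|e_\tau^j\|^2+\delta^{-1}\|\mu^j_\tau\|^2+\|g_\tau^j\|^2\big)=O(U).$$

So $E=O(\rho U)$ in both cases.

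**The virtual iterates.** Smoothness and convexity give $\langle\nabla f_c(x),x-x^*\rangle\ge f_c(x)+\frac1{2L}\|\nabla f_c(x)\|^2$. Therefore

$$\mathbb E\Big[\langle\tilde g^j,\tilde x^{j+1}-x^*\rangle+\frac\beta2\|\tilde x^{j+1}-\tilde x^j\|^2\Big]\ge\mathbb Ef_c(x^j)-\frac{LE_j}{2\beta^2}-\frac{\mathbb E\|\tilde g^j\|^2}{2\beta}.$$

By (10), $\mathbb E\|\tilde g^j\|^2\le4L\,\mathbb Ef_c(x^j)+2\sigma^2/n$. Let $\beta\ge4L$. Lemma 5 shows that for every $t\le k$,

$$\sum_{j\le t}\mathbb E\big[\tfrac12f_c(x^j)+\psi_c(\tilde x^{j+1})\big]+\beta\,\mathbb EB_h(x^*,\tilde x^{t+1})\le Z, \tag{13}$$

where

$$Z:=\beta D^2+\frac{k\sigma^2}{n\beta}+\Big(\frac L{\beta^2}+\frac1{k\beta}\Big)E.$$

In particular $V\le2Z$.

**The real iterates.** Fix $k/2\le j<k$, and write $x=x^{j+1}$ and $\tilde x=\tilde x^{j+1}$. By (12) and $h\ge0$,

$$j\big(\psi_c(x)-\psi_c(\tilde x)\big)\le\langle\tilde S^j,\tilde x-x\rangle+\langle e^{j+1},x-\tilde x\rangle+\beta h(\tilde x). \tag{14}$$

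For half a squared norm, $B_h(x^*,\tilde x)\ge\big(\sqrt{h(x^*)}-\sqrt{h(\tilde x)}\big)^2$. Thus (13) gives $\beta\,\mathbb Eh(\tilde x)\le4Z$.

Splitting $\tilde S^j$ into its conditional means and a martingale gives

$$\mathbb E\|\tilde S^j\|^2\le12kLV+4k\sigma^2/n\le24(kL+\beta)Z.$$

By Young's inequality, $\mathbb E\langle\tilde S^j,\tilde x-x\rangle\le12Z+\frac{kL+\beta}{2\beta^2}E_{j+1}$.

Take expectations in (14), divide by $j\ge k/2$, and sum:

$$\sum_{k/2\le j<k}\mathbb E\big[\psi_c(x^{j+1})-\psi_c(\tilde x^{j+1})\big]\le16Z+\Big(\frac L{\beta^2}+\frac3{k\beta}\Big)E\le19Z .$$

Together with (13) and convexity, this gives $\mathbb E[P(\bar x)-P(x^*)]=O(Z/k)$.

**The choice of $\beta$.** For a large absolute constant $C$, take

$$\beta=CL\big(1+\sqrt{\rho/\delta}\big)+\frac\sigma D\big(\sqrt{k/n}+\sqrt\rho\big)+\Big(\frac{\rho Lk\sigma^2}{D^2}\Big)^{1/3}.$$

Insert $E=O(\rho LZ/\delta+\rho k\sigma^2)$ into the definition of $Z$. Since $k\ge\sqrt{\rho/\delta}$, the resulting multiple of $Z$ is at most $Z/2$. The remaining terms are $O(\beta D^2)$. Hence $Z=O(\beta D^2)$, which proves the theorem. ∎

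## Appendix G. Proof of Theorem 4

Let $J=N\Delta_1$. For $\varepsilon\in\{\pm1\}^J$, let $c(\varepsilon)$ have the entries $R\varepsilon_i/\sqrt{NJ}$ in its first $N$ coordinates, or its first $N$ rows, and zeros elsewhere. Then

$$\|c(\varepsilon)\|=R/\sqrt N\le D,\qquad \|c(\varepsilon)\|_1\le\sqrt N\|c(\varepsilon)\|=R.$$

Put $\lambda=\zeta\sqrt N/R$.

(i) Draw $\varepsilon$ uniformly and write $c=c(\varepsilon)$. Take

$$f^{(\tau)}(x)=\frac L2\|x-c\|^2-\lambda\langle c,x\rangle\ \ (\tau<n),\qquad f^{(n)}=0,\qquad\psi(x)=\frac{(n-1)\lambda}{2n}\|x\|^2 .$$

Then $x^*=c$, every local gradient at $x^*$ has norm at most $\zeta$, and $P(x)-P(x^*)\ge\frac{L+\lambda}4\|x-c\|^2$.

Fix the randomness of the protocol. The input of the outputting party does not depend on $\varepsilon$. So the sign pattern $\hat\varepsilon$ of $\hat x$ on the $J$ relevant entries takes at most $2^{J/6}$ values. The expected maximum of $\langle a,\varepsilon\rangle$ over a set $\mathcal S\subseteq\{\pm1\}^J$ is at most $\sqrt{2J\ln|\mathcal S|}$ [11]. Hence $\mathbb E\langle\hat\varepsilon,\varepsilon\rangle\le J/2$.

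In expectation at least a quarter of the signs are therefore wrong, and $\mathbb E\|\hat x-c\|^2\ge R^2/(4N)$. Averaging over the protocol's randomness proves (i).

(ii) We may assume $\zeta>0$. Take $f^{(\tau)}(x)=-\lambda\langle c(\varepsilon_\tau),x\rangle$ and $\psi=\frac\lambda2\|\cdot\|^2$. Then $x^*=\frac1n\sum_\tau c(\varepsilon_\tau)$ and $P(x)-P(x^*)=\frac\lambda2\|x-x^*\|^2$.

The inputs that produce a given transcript form a product set. One such set $\prod_\tau\mathcal S_\tau$ satisfies $\sum_\tau\log_2(2^J/|\mathcal S_\tau|)\le nJ/24$.

Let $\mathrm{dist}$ be the Hamming distance, and let $\mu_\tau=\mathbb E\,\mathrm{dist}(\varepsilon,\mathcal S_\tau)$ for uniform $\varepsilon$. The bounded differences inequality [11] gives $|\mathcal S_\tau|/2^J\le\exp(-2\mu_\tau^2/J)$. By concavity of the square root, $\frac1n\sum_\tau\mu_\tau\le J/8$. So some $\varepsilon$ satisfies

$$\frac1n\sum_\tau\big[\mathrm{dist}(\varepsilon,\mathcal S_\tau)+\mathrm{dist}(-\varepsilon,\mathcal S_\tau)\big]\le\frac J4 .$$

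Choose in each $\mathcal S_\tau$ a point nearest to $\varepsilon$ and a point nearest to $-\varepsilon$. This gives two instances with the same transcript, and hence the same output. Projecting onto $c(\varepsilon)$ shows that their solutions are at distance at least $\frac32R/\sqrt N$. On one of them the error is at least

$$\frac\lambda2\cdot\frac9{16}\cdot\frac{R^2}N\ge\frac{\zeta R}{4\sqrt N}.\qquad∎$$
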